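# On sharp tolerance exponents for augmented Lagrangian methods with conditional multiplier updating for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Luo, Sun, Xu and Wu studied an augmented Lagrangian method with conditional multiplier updating and globally solved subproblems, for solvable mathematical programs with complementarity constraints whose objective is bounded below. They proved that all limit points are global solutions if the augmenting function $\sigma$ has a positive definite quadratic minorant and the exponent $\alpha$ of the feasibility tolerance exceeds $1/2$. We show how far these two hypotheses can be relaxed. For even $\sigma$ and $1/2<\alpha<1$, the conclusion holds for all such problems if and only if $\sigma(u)/\|u\|^{1/(1-\alpha)}\to\infty$ as $u\to0$. For $\sigma=\xi\|\cdot\|^p$, we find the critical value of $\alpha$ on tame (for example, semialgebraic) problems over compact sets. It is $0$ for $p<2$, an explicit step function of $\xi$ for $p=2$, and $1-1/p$ for $p>2$. For $p=2$, all choices of the algorithmic parameters are safe on tame problems exactly when $\xi\ge1/4$, and on general problems exactly when $\xi\ge1/2$.

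**Keywords** Mathematical program with complementarity constraints · Augmented Lagrangian methods · Conditional multiplier updating · Convergence to global solution · Counterexamples

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}\min\ & f(x)\\ \text{s.t.}\ & 0\le G_i(x)\perp H_i(x)\ge0,\quad i=1,\dots,m_1,\\ & g(x)\le0,\quad h(x)=0,\quad x\in X.\end{aligned}
$$

Here $X\subset\mathbb R^d$ is closed, $g$ and $h$ have $m_2$ and $m_3$ components, and all functions are continuously differentiable.

An NCP function turns each complementarity condition into an equation, after which augmented Lagrangian methods apply [8, 14]. With globally solved subproblems, the classical convergence proof assumes bounded multipliers [1]. Modified methods that avoid this assumption were analyzed in [3, 7, 8, 13]. More recent work includes a unified primal–dual theory [5] and safeguarding sets that are allowed to grow [2]. Kanzow and Steck [6] gave an example in which the standard method fails and the safeguarded one does not.

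One of these modifications is the conditional updating rule of Conn, Gould and Toint [4]. The multiplier is updated only if the residual passes a test, and otherwise the penalty parameter $c$ is multiplied by $\tau>1$. For each value of $c$, the successive tolerances have orders $c^{-\alpha},c^{-\alpha-\beta},c^{-\alpha-2\beta},\dots$. Luo, Sun, Xu and Wu [8, Theorem 4], building on [7], applied this rule to the Rockafellar–Wets Lagrangian [11] with augmenting function $\sigma$. They proved that all limit points are global solutions when

$$\alpha>\tfrac12\qquad\text{and}\qquad \sigma(u)\ge\xi\|u\|^2\ \text{ for some }\xi>0\text{ and all }u.\tag{1}$$

The first condition excludes the customary values $\alpha=0.1$, $\beta=0.9$, $\tau=100$ [9, Algorithm 17.4]. The second excludes every power $\|u\|^p$ with $p\ne2$. To our knowledge, the necessity of these conditions has not been settled.

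Our question is how far (1) can be weakened. For solvable problems with $f$ bounded below on $X$, we obtain the following answers.

- For even $\sigma$ and $1/2<\alpha<1$, the exact replacement for the growth condition is $\sigma(u)/\|u\|^{1/(1-\alpha)}\to\infty$ as $u\to0$ (Theorem 1).
- For $\sigma=\xi\|\cdot\|^2$, all parameter choices are safe if and only if $\xi\ge1/2$. On tame problems with compact $X$, the borderline is $\xi=1/4$ (Corollary 1). In particular, Rockafellar's Lagrangian, for which $\xi=1/2$, needs no restriction on $\alpha>0$.
- For $\sigma=\xi\|\cdot\|^p$, we find the exact safe range of $\alpha$ on tame problems with compact $X$, endpoints included (Theorem 5). Outside this range, the method fails from suitable initial multipliers on an MPCC with one variable and one complementarity constraint.

Section 2 recalls the method and collects basic estimates. The growth condition is treated in Sect. 3 and small tolerance exponents in Sect. 4. The critical exponent for power functions is computed in Sect. 5. Section 6 lists the cases that remain open.

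## 2 Augmented Lagrangian method with conditional multiplier updating

In this section, we fix the notation and derive the estimates used throughout.

Let $\phi$ be a continuous NCP function, so that $\phi(a,b)=0$ exactly when $0\le a\perp b\ge0$. All our examples use $\phi(a,b)=\min\{a,b\}$. Put $\Phi_i(x)=\phi(G_i(x),H_i(x))$, $m=m_1+m_2+m_3$, and

$$Z=\{(x,u)\in X\times\mathbb R^m\mid u=(\Phi(x),z,h(x)),\ g(x)+z\le0\}.$$

This set is closed, and $x$ is feasible if and only if $(x,0)\in Z$. We call $u$ the residual. The augmenting function $\sigma:\mathbb R^m\to\mathbb R$ always satisfies the following conditions:

(A1) $\sigma$ is strictly convex;

(A2) $\sigma(0)=0$, and $\sigma(u)>0$ for $u\neq0$;

(A3) $\sigma(u)/\|u\|\to\infty$ as $\|u\|\to\infty$.

Norms are Euclidean. In [8], $\sigma$ is the sum of three such functions, one for each block of $u$. The Rockafellar–Wets Lagrangian is

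$$L(x,\omega,c)=\min_{u:\,(x,u)\in Z}\ell(x,u,\omega,c),\qquad \ell(x,u,\omega,c)=f(x)-\omega^Tu+c\sigma(u).\tag{2}$$

**Algorithm 1** (Conditional multiplier updating)

*Step 0.* (Initialization) Choose $\omega^0\in\mathbb R^m$ and the parameters $c_0>1$, $\tau>1$, $\gamma\in(0,1)$ and $\bar\eta,\bar\epsilon,\alpha,\beta,\alpha',\beta'>0$. Set $k=0$ and $i_0=0$.

*Step 1.* (Relaxation problem) Put $\pi_k=\min\{1/c_k,\gamma\}$, $\eta_k=\bar\eta\,\pi_k^{\alpha+i_k\beta}$ and $\epsilon_k=\bar\epsilon\,\pi_k^{\alpha'+i_k\beta'}$. Find an $\epsilon_k$-minimizer $x^k$ of $L(\cdot,\omega^k,c_k)$ over $X$. Let $u^k$ attain the corresponding minimum in (2).

*Step 2.* (Acceptance) If $\|u^k\|\le\eta_k$, set $\omega^{k+1}=\omega^k-c_ku^k$, $c_{k+1}=c_k$ and $i_{k+1}=i_k+1$.

*Step 3.* (Rejection) If $\|u^k\|>\eta_k$, set $\omega^{k+1}=\omega^k$, $c_{k+1}=\tau c_k$ and $i_{k+1}=0$.

*Step 4.* Increase $k$ by one and return to Step 1.

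This is Algorithm 3 of [8], with $\alpha=\alpha_\eta$ no longer required to exceed $1/2$. We omit the test that stops the method when $u^k=0$. The exact runs in our examples never trigger it.

A run *succeeds* if every limit point of $\{x^k\}$ is a global solution, and *fails* otherwise. It is *exact* if every $x^k$ is an exact global minimizer. A *stage* is a maximal block of iterations with the same penalty parameter.

In every run $\epsilon_k\to0$. Since $\gamma/c_k\le\pi_k\le1/c_k$, we have

$$\eta_k\le\bar\eta\,c_k^{-\alpha-i_k\beta},\qquad\qquad \eta_k\ge\bar\eta\,(\gamma/c_k)^\theta\quad\text{if }\alpha+i_k\beta\le\theta.\tag{3}$$

Also $\pi_k\le\gamma$, so within a stage with penalty parameter $c$,

$$\sum_{k:\ i_k\ge i}\eta_k\le C_0\,c^{-\alpha-i\beta},\qquad C_0=\frac{\bar\eta}{1-\gamma^\beta}.\tag{4}$$

All problems below satisfy the next assumption.

**Assumption 1** MPCC has a global solution, with value $f^*$, and $\inf_Xf>-\infty$.

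Define $\Gamma_k=(\omega^k)^Tu^k-c_k\sigma(u^k)$. Part (i) of the following lemma is the multiplier estimate of [4, 7, 8] with a general exponent. Part (iii) uses the asymptotic optimal value, an idea taken from Rockafellar [10].

**Lemma 1** *Every run has the following properties.*

(i) *If $0\le\theta<1$ and $\theta\le\alpha$, then $\|\omega^k\|\le Cc_k^{1-\theta}$, where $C$ depends only on $\theta$ and the choices in Step 0.*

(ii) *$u^k\to0$.*

(iii) *$\liminf\Gamma_k\ge0$.*

(iv) *If $\limsup\Gamma_k\le0$, then the run succeeds. If $\{c_k\}$ is bounded, then $\Gamma_k\to0$.*

*Proof* By (4), a stage with parameter $c$ moves the multiplier by at most $C_0c^{1-\theta}$. Summing a geometric series gives (i).

Let
$$v_0=\lim_{r\downarrow0}\ \inf\{f(x)\mid(x,u)\in Z,\ \|u\|\le r\}\in[\inf\nolimits_Xf,\ f^*].$$
Since $\sigma$ is continuous, $\inf_Z\ell\le v_0$ for all $\omega$ and $c$. Hence

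$$f(x^k)\le v_0+\Gamma_k+\epsilon_k.\tag{5}$$

If $\{c_k\}$ is bounded, then all late iterations are accepted and $\eta_k\to0$. Thus $u^k\to0$, and $\Gamma_k\to0$ by (i). If $c_k\to\infty$, then (i) and (5) give $\sigma(u^k)=o(1+\|u^k\|)$. By convexity and (A2), $\sigma(u)/(1+\|u\|)$ is bounded away from zero outside each neighborhood of $0$. This proves (ii).

It follows that $\liminf f(x^k)\ge v_0$, so (5) gives (iii). Limit points are feasible because $Z$ is closed, and (5) then gives (iv). □

## 3 Exact growth condition on the augmenting function

In this section, we determine what Algorithm 1 requires of an even function $\sigma$ when $1/2<\alpha<1$. For $0<\theta<1$, consider the condition

$$(\mathrm G_\theta)\qquad \sigma(u)^{1-\theta}/\|u\|\to\infty\quad\text{as }u\to0.$$

**Theorem 1**

(a) *If $(\mathrm G_\theta)$ holds for some $\theta\in(0,1)$ with $\theta\le\alpha$, then every run succeeds.*

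(b) *Let $\sigma$ be even. Suppose that either $1/2<\alpha<1$ and $(\mathrm G_\alpha)$ is violated, or $\alpha\le1/2$ and $\liminf_{u\to0}\sigma(u)/\|u\|^2=0$. Then, whatever the other choices in Step 0, there is an MPCC with linear functions and compact $X$ on which every run fails.*

*Thus, for even $\sigma$ and $1/2<\alpha<1$, all runs on all problems succeed if and only if $(\mathrm G_\alpha)$ holds.*

*Proof* (a) Suppose that $\Gamma_k\ge\Delta>0$ along a subsequence. By Lemma 1(i), both $\Delta$ and $c_k\sigma(u^k)$ are at most $Cc_k^{1-\theta}\|u^k\|$. Their geometric mean with weights $\theta$ and $1-\theta$ obeys the same bound, so
$$\Delta^\theta\sigma(u^k)^{1-\theta}\le C\|u^k\|.$$
Since $0\ne u^k\to0$, this contradicts $(\mathrm G_\theta)$. Lemma 1(iv) now applies.

(b) In both cases there are $B>0$ and nonzero vectors $z_n\to0$ such that $s_n=\sigma(z_n)$ satisfies

$$s_n^{1-\alpha}\le B\|z_n\|,\qquad r_n:=s_n/\|z_n\|^2\to0.$$

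Indeed, for $\alpha>1/2$ the first property implies the second. For $\alpha\le1/2$ the second implies the first for large $n$.

Choose $b>0$ with $4B(\tau b)^\alpha\le\bar\eta\gamma^\alpha$. For large $n$ there is $\hat c_n\in\{c_0\tau^j\mid j\ge0\}$ with $b\le\hat c_ns_n<\tau b$. Put $d_n=4r_nz_n$. Then

$$\|d_n\|\le4Bs_n^\alpha\le\bar\eta(\gamma/\hat c_n)^\alpha,\qquad d_n^Tz_n=4s_n.\tag{6}$$

Let $W_n=C\hat c_n^{1-\alpha}$ be the multiplier bound of Lemma 1(i). Choosing terms successively, we pass to a subsequence, indexed again by $n\ge1$, such that with $\delta_n=4^{-n}b$:

- $48\tau b\,r_n\le\delta_n$ and $\bar\epsilon\,\hat c_n^{-\alpha'}<\delta_n/4$;
- $\hat c_n\sigma(u)-W_n\|u\|\ge b$ for all $j<n$ and $u\in\{d_j,\pm z_j\}$;
- $W_j\|z_n\|\le\delta_j/4$ for all $j<n$.

In particular $4r_n\le1/48$, and $\sigma(d_n)\le4r_ns_n$ by convexity. Define the compact set

$$X=\{(0,0),\,(b/2,0)\}\cup\bigcup_{n\ge1}\{(-\delta_n,d_n),\ (b/2,z_n),\ (b/2,-z_n)\}\subset\mathbb R\times\mathbb R^m.$$

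Let $f(x)=x_0$ and $G_i(x)=H_i(x)=x_i$ for $i=1,\dots,m$. The residual is $(x_1,\dots,x_m)$. The only feasible points are the solution $(0,0)$ and the point $(b/2,0)$.

We first check that $c_k\to\infty$. Since $\|d_n\|=o(\delta_n)$ and $\sigma$ is locally Lipschitz, $\min_Z\ell$ is negative and bounded away from zero on bounded sets of $(\omega,c)$. If $\{c_k\}$ were bounded, Lemma 1 would give bounded multipliers and $\liminf(f(x^k)-\Gamma_k)\ge0$. This is impossible because $\epsilon_k\to0$. Hence the run passes through every $\hat c_n$.

Consider an iteration with $c_k=\hat c_n$, and write $P=|(\omega^k)^Tz_n|$ and $S=\hat c_ns_n\in[b,\tau b)$. By the choice of the subsequence, $\epsilon_k<\delta_n/4$, and $\ell\ge-\delta_n/2$ at every point except possibly the three with index $n$. At $(-\delta_n,d_n)$ we have

$$-\delta_n-4r_nP\le\ell\le-\delta_n+4r_n(P+S).$$

Since $\sigma$ is even, the smaller of the values at $(b/2,\pm z_n)$ is $b/2-P+S$.

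Case (i): $P\ge2S$. Then $b/2-P+S\le-P/4$, whereas
$$\delta_n+4r_nP+\epsilon_k\le\left(\tfrac5{32}+\tfrac1{48}\right)P<P/4.$$
Hence $x^k=(b/2,\pm z_n)$.

Case (ii): $P<2S$. The value at $(-\delta_n,d_n)$ is at most $-3\delta_n/4$, so $x^k$ has index $n$. Suppose that this is the first iteration of the stage and $x^k=(-\delta_n,d_n)$. By (3) and (6), the iteration is accepted and
$$|(\omega^{k+1})^Tz_n|\ge4S-P>2S.$$
Case (i) then applies to the next iteration.

Thus one of the first two iterates of this stage is $(b/2,\pm z_n)$. This holds for every $n$, so $(b/2,0)$ is a limit point. □

*Remark 1* The example works equally well with the equations $h_i(x)=x_i$ in place of the complementarity constraints. If $\alpha>1$, then (4) bounds the multipliers and no growth condition is needed.

## 4 Small tolerance exponents under quadratic growth

In this section, we allow $\alpha\le1/2$ and assume that $\sigma$ grows at least quadratically near the origin. The relevant quantity is then the number of tolerances in a stage that are at least of order $c^{-1/2}$. Define

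$$N=\#\{i\in\{0,1,2,\dots\}\mid\alpha+i\beta\le\tfrac12\},\qquad K(b)=\max\{1,\ 1/b-1\}\quad(0<b\le\infty).$$

Note that $\alpha>1/2$ means $N=0$. We use the scaled variables $y^k=\omega^k/\sqrt{c_k}$ and $w^k=\sqrt{c_k}\,u^k$.

**Lemma 2** *Let $c_k\to\infty$, $0<b_0\le\infty$ and $K(b_0)^{2N}<\tau$. Suppose that for every $b\in(0,b_0)$,*

$$b\|w^k\|^2\le(y^k)^Tw^k+o(1+\|y^k\|^2).\tag{7}$$

*Then the run succeeds.*

*Proof* Choose $0<b<\min\{b_0,1/2\}$ and $\kappa>1/b-1$ with $\kappa^{2N}<\tau$. Completing the square in (7) gives
$$\Big\|w^k-\frac{y^k}{2b}\Big\|\le\frac{\|y^k\|}{2b}+o(1+\|y^k\|).$$
By the triangle inequality, for large $k$,

$$\|y^k-w^k\|\le\Big(\frac1b-1\Big)\|y^k\|+o(1+\|y^k\|)\le\kappa\|y^k\|+o(1).\tag{8}$$

An accepted iteration gives $y^{k+1}=y^k-w^k$. We apply (8) to those with $i_k<N$. By (4), the other accepted iterations of the stage move $y$ by at most $C_0c^{1/2-\alpha-N\beta}$ in total, and this tends to zero.

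Let $Y_j$ be the value of $\|y^k\|$ at the start of the $j$th stage. Then $\|y^k\|\le\kappa^NY_j+o(1)$ throughout that stage, and

$$Y_{j+1}\le\tau^{-1/2}\kappa^NY_j+o(1).$$

Hence $Y_j\to0$ and $y^k\to0$. By (8), also $w^k\to0$. Therefore $\Gamma_k\le(y^k)^Tw^k\to0$, and Lemma 1(iv) applies. □

**Theorem 2** *Let $\xi_0=\liminf_{u\to0}\sigma(u)/\|u\|^2\in(0,\infty]$. If $K(\xi_0)^{2N}<\tau$, then every run succeeds. In particular, if $\xi_0\ge1/2$, then every run succeeds for all $\alpha,\beta>0$ and $\tau>1$.*

*Proof* By Lemma 1(iv), we may assume that $c_k\to\infty$. For $b<\xi_0$ and large $k$, parts (ii) and (iii) of Lemma 1 give
$$b\|w^k\|^2\le c_k\sigma(u^k)\le(y^k)^Tw^k+o(1).$$
Apply Lemma 2 with $b_0=\xi_0$. □

The constant improves by a factor of two on a large class of problems. We call an MPCC *tame* if $X$ is compact and if $X$, $\phi$ and the restrictions of the problem functions to $X$ are definable in one o-minimal structure on the real field. This includes semialgebraic data and data built with real powers.

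We use only the curve selection lemma [12]: if $S$ is definable and $a\in\operatorname{cl}S\setminus S$, then there is a continuous curve $\chi$ on $[0,1]$ with $\chi(0)=a$ and $\chi((0,1])\subset S$.

**Theorem 3** *Let $\sigma=\xi\|\cdot\|^2$ with $\xi>0$. If $K(2\xi)^{2N}<\tau$, then every run on a tame problem succeeds.*

*Proof* We may again assume that $c_k\to\infty$. By Lemma 2, it suffices to prove (7) for $\xi<b<2\xi$. Suppose instead that, for some $\delta>0$ and along a subsequence,

$$b\|w^k\|^2-(y^k)^Tw^k\ge\delta(1+\|y^k\|^2).\tag{9}$$

Then $u^k\ne0$. Since $X$ is compact, we may assume that $f(x^k)\to\bar f$ and $u^k/\|u^k\|\to e$. The point $(\bar f,e,0)$ lies in the closure of the definable set

$$S=\{(f(x),\,u/\|u\|,\,\|u\|)\mid(x,u)\in Z,\ u\ne0\}.$$

Select a curve $\chi$ at this point. Its last coordinate is continuous and vanishes only at $0$. Put $t=b/\xi-1\in(0,1)$. For large $k$, the intermediate value theorem gives points $(\tilde x^k,\tilde u^k)\in Z$ with

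$$\|\tilde u^k\|=t\|u^k\|,\qquad\tilde u^k/\|\tilde u^k\|\to e,\qquad f(\tilde x^k)\to\bar f.$$

In particular $\tilde u^k=tu^k+o(\|u^k\|)$. Comparing the values of $\ell$ at $(x^k,u^k)$ and $(\tilde x^k,\tilde u^k)$ yields

$$(1-t^2)\xi\|w^k\|^2\le(1-t)(y^k)^Tw^k+o(1+\|y^k\|\|w^k\|).$$

Lemma 1(iii) gives $\|w^k\|=O(1+\|y^k\|)$. Dividing by $1-t$ and using $(1+t)\xi=b$, we contradict (9). □

The next result shows that tameness cannot be dropped from Theorem 3, and that the value $1/2$ in Theorem 2 cannot be lowered.

**Theorem 4** *Let $\sigma=\xi\|\cdot\|^2$ with $0<\xi<1/2$, and suppose that $K(\xi)^N>\tau$. For every sufficiently large $c_0$, there are an MPCC with linear functions and compact $X$, and an initial multiplier, such that every exact run converges to a feasible point that is not a global solution.*

*Proof* Here $N\ge1$. Put $R=\tau^{1/(2N)}$ and $\delta=1-\xi(1+R^2)$. The hypothesis says that $\delta>0$. Choose $m\ge2$ with $R^m>\tau/\min\{\delta,\xi\}$, and $b>0$ with $b^2\tau(1+R^2)\le\bar\eta^2\gamma$. Let $e_0,\dots,e_{m-1}$ be the standard basis of $\mathbb R^m$. For $n\ge0$, define

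$$\hat\omega_n=b\sqrt{c_0}\,R^ne_{n\bmod m},\qquad\hat c_n=c_0\tau^{\lfloor n/N\rfloor},\qquad\hat u_n=\frac{\hat\omega_n-\hat\omega_{n+1}}{\hat c_n}.$$

With $\rho_n=c_0R^{2n}/\hat c_n\in[1,\tau)$, we have

$$\hat c_n\|\hat u_n\|^2=b^2\rho_n(1+R^2)\le\bar\eta^2\gamma.\tag{10}$$

Take
$$X=\{(0,0),(1,0)\}\cup\{(1,\hat u_n)\mid n\ge0\},\qquad f(x)=\tfrac12b^2\delta\,x_0,\qquad G_i(x)=H_i(x)=x_i,$$
and $\omega^0=\hat\omega_0$. The set $X$ is compact, and the unique solution is $(0,0)$.

Let $\Gamma(n,l)=\hat\omega_n^T\hat u_l-\xi\hat c_n\|\hat u_l\|^2$. Then $\Gamma(n,n)=b^2\rho_n\delta\ge b^2\delta$. For $l\ne n$ there are three possibilities.

- If $l\not\equiv n\pmod m$, then $\hat\omega_n^T\hat u_l\le0$, so $\Gamma(n,l)\le0$.
- If $l\equiv n$ and $l>n$, then $\Gamma(n,l)\le b^2\rho_lR^{n-l}\le b^2\tau R^{-m}<b^2\delta$.
- If $l\equiv n$ and $l<n$, then $\hat c_n/\hat c_l\ge R^{2(n-l)}/\tau$. Hence $\Gamma(n,l)\le b^2\rho_lR^{n-l}(1-\xi R^{n-l}/\tau)<0$.

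So $(1,\hat u_n)$ is the unique minimizer of $L(\cdot,\hat\omega_n,\hat c_n)$.

Suppose that the stage with $c=c_0\tau^j$ starts from $\hat\omega_{jN}$, as it does for $j=0$. By (3) and (10), its first $N$ iterations are accepted. They lead to $\hat\omega_n$ with $n=(j+1)N$.

In the following iteration $c<\hat c_n$, so the value of $\ell$ at $(1,\hat u_n)$ is at most $-b^2\delta/2$. Every minimizer therefore has the form $(1,u)$ with $\hat\omega_n^Tu\ge b^2\delta$. Since $\|\hat\omega_n\|=b\sqrt{\tau c}$, we get

$$\|u\|\ge b\delta/\sqrt{\tau c}>\bar\eta\,c^{-\alpha-N\beta}.$$

The last inequality holds for all $c\ge c_0$ if $c_0$ is large, because $\alpha+N\beta>1/2$. The iteration is rejected, and the next stage starts from $\hat\omega_{(j+1)N}$. By induction, all iterates have $x_0=1$. Lemma 1(ii) gives $x^k\to(1,0)$. □

## 5 Critical exponent for power augmenting functions

In this section, $\sigma$ is $\xi\|\cdot\|^p$ with $\xi>0$ and $p>1$, or the sum of this function over the three blocks of $u$. Define

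$$
\alpha^*=\begin{cases}
0, & p<2,\ \text{ or }\ p=2\text{ and }\xi\ge\frac14,\\[4pt]
\max\left\{0,\ \dfrac12-\beta\left(\left\lceil\dfrac{\log\tau}{2\log\left(\frac1{2\xi}-1\right)}\right\rceil-1\right)\right\}, & p=2\text{ and }\xi<\frac14,\\[12pt]
1-\dfrac1p, & p>2.
\end{cases}
$$

For $p=2$, the inequality $\alpha>\alpha^*$ is equivalent to $K(2\xi)^{2N}<\tau$.

**Theorem 5** *Fix any parameters in Step 0. All runs, from all initial multipliers and on all tame problems, succeed if and only if $\alpha>\alpha^*$. For $p\ne2$, the same equivalence holds for the class of all problems satisfying Assumption 1.*

Necessity rests on two examples. In the first, each accepted step reverses the sign of the multiplier and increases its size.

**Proposition 1** *Suppose that one of the following holds:*

(a) *$p=2$, $\xi<1/4$, $K(2\xi)^{2N}\ge\tau$ and $\omega^0\ne0$;*

(b) *$p>2$, $\alpha\le1/p$, and $|\omega^0|$ is sufficiently large.*

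*Then there are $a,M>0$ such that the exact run on*

$$\min\ ax\quad\text{s.t.}\quad0\le x\perp M-x\ge0,\quad x\in[0,2M]\tag{11}$$

*has the nonoptimal point $M$ as a limit point.*

*Proof* Write $s_k=|\omega^k|$. For small $a\ge0$, we first study Steps 2 and 3 with the prescribed residuals

$$u^k=\operatorname{sgn}(\omega^k)\,t_k,\qquad p\xi c_kt_k^{p-1}=s_k-a.\tag{12}$$

Afterwards we show that this recursion is the exact run.

We claim that there are $\kappa>1$, an integer $n\ge1$ and $a'\in[a,s_0/2]$ with
$$\alpha+(n-1)\beta\le1/p,\qquad\kappa^{pn}\ge\tau,$$
such that every accepted iteration with $s_k\ge s_0$ reverses the sign of the multiplier and gives

$$s_{k+1}-a'\ge\kappa(s_k-a').\tag{13}$$

In case (a), take $n=N$, $\kappa=1/(2\xi)-1$ and $a'=a(\kappa+1)/(\kappa-1)$. Then $c_kt_k-s_k=a'+\kappa(s_k-a')$, which proves the claim.

In case (b), take $n=1$, $\kappa=\tau$ and $a'=a$. Acceptance implies $s_0/2\le p\xi\bar\eta^{p-1}c_k$. So if $s_0$ is large, then $c_k$ is large, and $t_k\le\bar\eta c_k^{-\alpha}$ is small enough that $t_k^{2-p}\ge2p\xi(\tau+1)$. Consequently,
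$$c_kt_k=\frac{(s_k-a)\,t_k^{2-p}}{p\xi}\ge(\tau+1)s_k,$$
and the claim follows.

In particular, $s_k$ never decreases, and (12) is well defined. The quantity $Y_k=(s_k-a')/c_k^{1/p}$ does not decrease within a stage. If a stage has at least $n$ accepted iterations, then (13) shows that the next stage starts with a value of $Y_k$ at least as large as this one started with. Otherwise the stage ends with a rejection at $i_k\le n-1$. In that case $t_k>\bar\eta(\gamma/c_k)^{1/p}$ by (3). Since $s_k-a'\ge s_k/2$, it follows that
$$Y_{k+1}\ge\tfrac12p\xi(\bar\eta\gamma^{1/p})^{p-1}\tau^{-1/p}.$$
Hence $Y_k$ has a positive lower bound independent of $a$. By (12), $p\xi(c_k^{1/p}t_k)^{p-1}\ge Y_k$. So there is $\Delta>0$, independent of $a$, with

$$(p-1)\xi c_kt_k^p\ge\Delta\quad\text{for all }k.\tag{14}$$

The proof of Lemma 1(i) uses only the updating rules. With $\theta=0$, it gives $t_k\le M/2$ for some $M$ independent of $a$. Now fix a small $a$ with $0<a<\Delta/M$.

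In (11), the cheapest point with residual $u\in[-M,M/2]$ is $x=u$ if $u\ge0$, and $x=M+|u|$ if $u<0$. The relaxation problem therefore minimizes

$$a|u|-\omega^ku+c_k\xi|u|^p+aM\,\mathbf 1_{\{u<0\}}.$$

This is nonnegative when $\omega^ku\le0$. On the other side of the origin its unique minimizer is (12), with value at most $aM-\Delta<0$. So (12) is the exact run.

Since $t_k\to0$ by Lemma 1(ii), (14) forces $c_k\to\infty$. The lower bound on $Y_k$ then gives $s_k\to\infty$. Hence there are infinitely many accepted iterations, and the sign of $\omega^k$ changes infinitely often. The iterates with $\omega^k<0$ equal $M+t_k$ and tend to $M$. □

*Remark 2* The whole sequence can converge to the wrong point. Replace $X$ in (11) by $\{0\}\cup[M/2,3M/2]$ and start from $\omega^0-a$. On the interval, $\ell=aM-(\omega+a)u+c\xi|u|^p$. Hence $\omega^k+a$ follows the recursion (12) with its parameter $a$ set to zero. By (14), the point $0$ is never selected, and $x^k\to M$.

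In the second example the multiplier keeps its sign. It grows because the constraint is degenerate at the solution.

**Proposition 2** *Let $p>2$, $1/p<\alpha\le1-1/p$ and $r=(p-1)/(p-2)$. There are $A,\Delta>0$ such that, if $-\omega^0$ is sufficiently large, every exact run on*

$$\min\ -Ax+(A+\Delta)x^2\quad\text{s.t.}\quad0\le|x|^r\perp1-x\ge0,\quad x\in[0,2+\bar\eta]\tag{15}$$

*has the nonoptimal point $1$ as a limit point.*

*Proof* The feasible points are $0$ and $1$, with values $0$ and $\Delta$. Put
$$q=\frac p{p-1},\qquad b=\bar\eta(\gamma/\tau)^{1/q},\qquad A=rb^q,\qquad\Delta=\max_{t\ge0}\,(bt-\xi t^p),$$
and let $t_0>0$ attain this maximum.

Write $\omega=-s$ and $\zeta=s/(bc^{1/p})$. We consider relaxation problems with $c\ge1$ and $\zeta\ge\tau^{-1/p}$, so that $c=O(s^p)$. All asymptotic notation refers to $s\to\infty$ and is uniform in such $c$.

Case (i): minimization over $[0,1]$. Here $u=\min\{x^r,1-x\}\ge0$ and $\ell=f(x)+su+c\xi u^p$. The minimum is negative, because the derivative at $0$ is $-A$. A minimizer therefore satisfies $0<x<A/(A+\Delta)$ and $su<A$. For large $s$ this forces $u=x^r$ and $x=o(1)$, so the minimum value is $o(1)$. Stationarity reads

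$$r\,u^{1/(p-1)}\left(s+p\xi cu^{p-1}\right)=A-2(A+\Delta)x.$$

It gives $u\le b^ps^{1-p}$, and hence $cu^{p-1}/s=O(s^{-(p-1)(p-2)})=o(1)$. Since $b^ps^{1-p}=b\zeta^{1-p}c^{-1/q}$, we obtain for large $s$

$$\tfrac12\,b\zeta^{1-p}c^{-1/q}\le u\le b\zeta^{1-p}c^{-1/q}\le\bar\eta(\gamma/c)^{1/q}.$$

As $\alpha\le1/q$, such a point is accepted if it is selected in the first iteration of a stage. The update replaces $s$ by $s+cu$, and the new value of $\zeta$ is at least

$$\bar\zeta:=\min_{z>0}\left(z+\tfrac12z^{1-p}\right)>1.$$

The last inequality holds because the function exceeds $1$ for $z\ge1$, and is at least $z+1/(2z)\ge\sqrt2$ for $z\le1$.

Case (ii): points $x=1+t$ with $t>0$. Here $u=-t$ and $\ell=f(1+t)-st+c\xi t^p$, where $f(1+t)\ge\Delta$.

If $\zeta\ge\bar\zeta$, take $t=\bar\zeta bt_0/s$. Then $t=o(1)$ and $ct^p\le t_0^p$, so
$$\ell\le-(\bar\zeta-1)bt_0+o(1).$$
By Case (i), every global minimizer then exceeds $1$ when $s$ is large.

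Next, suppose only that some global minimizer has the form $1+t$ with $t>0$. Its value is negative, so $st-c\xi t^p>\Delta$. By the definition of $\Delta$, this forces $\zeta>1$. Moreover, the iteration is rejected when $s$ is large. Otherwise $t\le\bar\eta c^{-\alpha}$, the point is interior, and stationarity gives

$$s=f'(1+t)+p\xi ct^{p-1}=O(1)+O\big(c^{1-\alpha(p-1)}\big)=o(s).$$

Here we used $1-\alpha(p-1)<1/p$ and $c=O(s^p)$. This is a contradiction.

Now let $-\omega^0$ be large enough for all these estimates and for $\zeta\ge\tau^{-1/p}$ to hold initially. A stage that starts with $\zeta\ge\tau^{-1/p}$ consists of at most one accepted iterate in $[0,1]$, followed by a rejected iterate greater than $1$. At the rejection $\zeta>1$. So the next stage again starts with $\zeta\ge\tau^{-1/p}$, and $s$ has not decreased. By induction, every stage ends with an iterate greater than $1$. These iterates tend to $1$ by Lemma 1(ii). □

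*Proof of Theorem 5* Let $\alpha>\alpha^*$. For $p<2$, apply Theorem 2 with $\xi_0=\infty$. For $p=2$, apply Theorem 3. For $p>2$, condition $(\mathrm G_\theta)$ holds for every $\theta\in(1-1/p,1)$, and Theorem 1(a) applies. Tameness is used only for $p=2$.

Let $0<\alpha\le\alpha^*$. Proposition 1 covers $p=2$, and also $p>2$ with $\alpha\le1/p$. Proposition 2 covers the remaining cases. Both (11) and (15) are tame. □

**Corollary 1** *Let $\sigma=\xi\|\cdot\|^2$. Algorithm 1 succeeds for all choices in Step 0 and on all problems satisfying Assumption 1 if and only if $\xi\ge1/2$. It does so on all tame problems if and only if $\xi\ge1/4$.*

*Proof* The first statement follows from Theorems 2 and 4, since $N\to\infty$ as $\beta\to0$ for fixed $\alpha<1/2$. The second follows from Theorem 5. □

*Remark 3* Under the growth condition in (1) alone, the restriction $\alpha>1/2$ is sharp for all $\beta$ and $\tau$. Indeed, $\alpha^*=1/2$ whenever $p=2$ and $\xi\le1/(2+2\sqrt\tau)$. For the customary values $\alpha=0.1$, $\beta=0.9$, $\tau=100$, the quadratic method is safe on tame problems exactly when $\xi>1/22$. For $p=3$, problem (15) has polynomial data and defeats the method for $1/3<\alpha\le2/3$.

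*Remark 4* For $\sigma=\xi\|\cdot\|^2$, the function $L$ is Rockafellar's Lagrangian with penalty parameter $2\xi c$, and Step 2 is the classical multiplier step multiplied by $1/(2\xi)$. By Corollary 1, the largest factor that is safe for all parameter choices is $2$ on tame problems and $1$ in general. The number $2$ is also the familiar limit of the stepsize range for convex problems [1].

## 6 Concluding remarks

Neither hypothesis of [8, Theorem 4] can simply be removed. For even augmenting functions and $1/2<\alpha<1$, the two can be traded against each other exactly as $(\mathrm G_\alpha)$ prescribes. For power functions on tame problems, Theorem 5 settles every choice of parameters.

Three cases remain open. For quadratic $\sigma$ and problems that are not tame, Theorems 2 and 4 leave the range $K(\xi)^N\le\tau\le K(\xi)^{2N}$, of which Proposition 1 settles at most a part. We have not determined the exact growth condition for augmenting functions that are not even. Finally, we have not treated $\alpha=1$ for functions $\sigma$ that satisfy none of the conditions $(\mathrm G_\theta)$.
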